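# The Price of Lists in Distributed Password Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the storage system of Bracher, Hof, and Lapidoth, Alice describes a password $X\in\mathcal X$ by two hints. Bob sees both, and Eve guesses the password from whichever hint serves her better. Bob's ambiguity is the $\rho$-th moment either of his number of guesses or of the size of his list. These two criteria are known to agree up to polylogarithmic factors in $|\mathcal X|$. Assuming that the hints together hold two bits more than Bob needs, we determine Eve's largest ambiguity under each criterion, for every source, up to factors that depend only on $\rho$. The answers differ: lists can cost a factor of order $(\log|\mathcal X|)^{\rho/(2+\rho)}$, and under the same assumption they never cost more.

The difference also appears for nonuniform memoryless passwords of length $n$ and Rényi entropy-rate $H$. Take equal hints and any fixed bound larger than one on Bob's ambiguity. Keeping Eve within a constant factor of her ambiguity without hints then takes $nH-\frac12\log n+O(1)$ bits per hint if Bob guesses, and $nH-\frac14\log n+O(1)$ if he forms a list.

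## I. Introduction

Alice holds a password $X$ and stores two hints about it, $M_1\in\mathcal M_1$ and $M_2\in\mathcal M_2$, in separate places. Bob reads both. Eve is shown one, selected by a genie who knows $X$ and wants her to guess it quickly. In the *guessing version*, Bob too tries passwords one at a time. In the *list version*, he must write down every password that is consistent with the hints.

This model is due to Bracher, Hof, and Lapidoth [1], [2], who built on Arikan's work on guessing [3] and on Bunte and Lapidoth's work on task encoding [4]. They proved that in both versions the ambiguities of Eve and Bob satisfy
$$
\mathscr A_{\rm E}\le \min\Bigl\{\min\{|\mathcal M_1|,|\mathcal M_2|\}^\rho\,\mathscr A_{\rm B},\ 2^{\rho H_{1/(1+\rho)}(X)}\Bigr\},\tag{1}
$$
and that this trade-off is attainable up to polylogarithmic factors in $|\mathcal X|$. They also converted guessing schemes into list schemes, enlarging one hint by a logarithmic factor and losing a polylogarithmic factor in secrecy. To our knowledge, these are the best published bounds. They leave open whether the two versions really differ in the secrecy they allow.

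We show that they do, and by how much. Given two spare bits of storage, we find the order of Eve's optimal ambiguity in each version. For $\rho=1$ and equal hints, the worst-case ratio between the versions is $\Theta((\log|\mathcal X|)^{1/3})$. This loss occurs even when Bob's own needs take up a vanishing fraction of the available hint pairs.

The reason is the following. View the pair of hints as a cell in a grid, of which Eve learns the row or the column. A guessing Bob does not mind if unlikely passwords share a cell with a likely one, so one large one-time pad can protect all passwords. A listing Bob does mind. Passwords of very different probabilities must therefore use different parts of the grid. If $k$ such classes share $s$ cells equally, each gets a pad with only about $\sqrt{s/k}$ keys. Our main step is an attack showing that no stochastic encoder can avoid this loss.

We borrow the one-time pad and the grouping of ranks by powers of two from [1]. Interleaving guessing orders is a device of Merhav and Arikan [5]. The first term of our formulas is a truncated guessing moment, which also governs the Shannon cipher system up to polylogarithmic factors [5], [6].

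## II. Problem Statement

Fix $\rho>0$. The pair $(X,Y)$ has PMF $P_{X,Y}$ on a finite set $\mathcal X\times\mathcal Y$, and all parties know $Y$. An *encoder* is a conditional PMF of $(M_1,M_2)$ given $(X,Y)$. A guessing function assigns to each observation a bijection from $\mathcal X$ to $\{1,\dots,|\mathcal X|\}$. Let $\mathcal L^y_{m_1,m_2}$ be the set of passwords of positive posterior probability given $(y,m_1,m_2)$. Writing $\wedge$ for minimum and $\vee$ for maximum, the ambiguities are
$$
\mathscr A^{(\rm g)}_{\rm B}=\min_{G_0}\mathbb E\bigl[G_0(X|Y,M_1,M_2)^\rho\bigr],\qquad
\mathscr A^{(\rm l)}_{\rm B}=\mathbb E\bigl[|\mathcal L^Y_{M_1,M_2}|^\rho\bigr],
$$
$$
\mathscr A_{\rm E}=\min_{G_1,G_2}\mathbb E\bigl[G_1(X|Y,M_1)^\rho\wedge G_2(X|Y,M_2)^\rho\bigr].
$$
We write $\Gamma$ for $G_1(X|Y,M_1)\wedge G_2(X|Y,M_2)$.

For $\varepsilon\ge0$, let $\mathscr E^{(\rm g)}$ and $\mathscr E^{(\rm l)}$ be the suprema of $\mathscr A_{\rm E}$ subject to $\mathscr A^{(\rm g)}_{\rm B}\le1+\varepsilon$ and to $\mathscr A^{(\rm l)}_{\rm B}\le1+\varepsilon$, respectively. An empty supremum is $0$. Since $\mathscr A^{(\rm g)}_{\rm B}\le\mathscr A^{(\rm l)}_{\rm B}$, we have $\mathscr E^{(\rm l)}\le\mathscr E^{(\rm g)}$.

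Label the hints so that $|\mathcal M_1|\ge|\mathcal M_2|$, and put
$$
m=|\mathcal M_2|,\qquad s=|\mathcal M_1||\mathcal M_2|,\qquad \kappa=|\mathcal M_1|/|\mathcal M_2|,\qquad J=\lfloor\log|\mathcal X|\rfloor+1 .
$$
Logarithms are binary. The values of $M_1$ are *rows*, those of $M_2$ are *columns*, and pairs of values are *cells*.

A version has **two spare bits** if $t=\lfloor s/4\rfloor\ge1$ and some single description of $(X,Y)$ with $t$ values, possibly stochastic, gives Bob ambiguity at most $1+\varepsilon$ in that version. This condition does not involve Eve. If it holds in the list version, then it holds in the guessing version.

We write $A\lesssim B$ if $A\le CB$, where $C$ depends only on $\rho$ unless stated otherwise. We write $A\asymp B$ if $A\lesssim B$ and $B\lesssim A$.

## III. Main Results

Let $p_y(1)\ge p_y(2)\ge\cdots$ be the numbers $P_{X,Y}(x,y)$, $x\in\mathcal X$, followed by zeros. Given $y$, we identify each password with its rank in this order. Let $G$ be the rank of $X$, and define
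$$
W=\mathbb E[G^\rho],\qquad V=\mathbb E[(G\wedge m)^\rho].
$$
Thus $W$ is Eve's ambiguity without hints. With $\tilde\rho=1/(1+\rho)$ and Arimoto's conditional Rényi entropy, Arikan's bounds [3] read
$$
(1+\ln|\mathcal X|)^{-\rho}\,2^{\rho H_{\tilde\rho}(X|Y)}\le W\le 2^{\rho H_{\tilde\rho}(X|Y)}.\tag{2}
$$

The list version also depends on how $W$ is spread over the scales of the rank. For integers $j\ge0$ and $k\ge1$, let
$$
w_j(y)=2^{j(1+\rho)}p_y(2^j),\qquad W_k=\sum_y\ \max_{|\mathcal K|\le k}\ \sum_{j\in\mathcal K}w_j(y).
$$
The sequence $W_k$ is nondecreasing and is constant for $k\ge J$, while $W_k/k$ is nonincreasing. With $\mathcal O_j=\{r\in\mathbb N:2^{j-1}<r\le2^j\}$, the monotonicity of $p_y$ gives
$$
\mathbb P[Y=y,\ 2^j\le G<2^{j+1}]\le2^{-j\rho}w_j(y),\qquad
\sum_{r\in\mathcal O_j}p_y(r)r^\rho\ge2^{-1-\rho}w_j(y).\tag{3}
$$
Hence $W_J\asymp W$, and $W_k$ measures the part of $W$ that comes from the $k$ heaviest scales.

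### A. Finite Blocklength Results

**Theorem 1 (Guessing Version).** *If the guessing version has two spare bits, then*
$$
\mathscr E^{(\rm g)}\asymp V+\bigl(W\wedge\varepsilon m^\rho\bigr).\tag{4}
$$
*The upper bound holds without the assumption.*

**Theorem 2 (List Version).** *If the list version has two spare bits, then*
$$
\mathscr E^{(\rm l)}\asymp V+\max_{k\ge1}\Bigl\{W_k\wedge\varepsilon\bigl(m\wedge\sqrt{s/k}\,\bigr)^\rho\Bigr\}.\tag{5}
$$
*The upper bound holds without the assumption.*

In both theorems Bob's constraint is met exactly. The constants affect only Eve's ambiguity. Comparing the formulas gives the price of lists.

**Corollary 3.** *If the list version has two spare bits, then*
$$
1\le\mathscr E^{(\rm g)}/\mathscr E^{(\rm l)}\lesssim(1+J/\kappa)^{\rho/(2+\rho)}.\tag{6}
$$
*Conversely, fix $\varepsilon>0$. For every sufficiently large $J$ there are a source with $|\mathcal X|=2^J-1$ and no side information, and an integer $m$, with the following property. For every integer $1\le\kappa\le J$, both versions have two spare bits and*
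$$
\mathscr E^{(\rm g)}\asymp m^\rho,\qquad \mathscr E^{(\rm l)}\asymp m^\rho(\kappa/J)^{\rho/(2+\rho)},\tag{7}
$$
*with constants that depend only on $\rho$ and $\varepsilon$.*

### B. Asymptotic Results

Now let the password be $X^n$, drawn IID from a PMF $P$ on $\mathcal X$, with no side information. Write $H=H_{\tilde\rho}(P)$.

**Corollary 4.** *Suppose that $P$ is not uniform on its support. Fix $\varepsilon>0$, and let $|\mathcal M_1|=|\mathcal M_2|=m_n$. Then*
$$
\liminf_{n\to\infty}\mathscr E^{(\rm g)}/W>0\iff\log m_n\ge nH-\tfrac12\log n-O(1),
$$
$$
\liminf_{n\to\infty}\mathscr E^{(\rm l)}/W>0\iff\log m_n\ge nH-\tfrac14\log n-O(1).
$$

The theorems also show how the privacy-exponent of [1] depends on the speed at which Bob's ambiguity tends to one. Let
$$
E_0(R)=\max_Q\bigl\{\rho\,(H(Q)\wedge R)-D(Q\|P)\bigr\}
$$
be the exponent of Merhav and Arikan [5], where $H(Q)$ is Shannon entropy.

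**Corollary 5.** *Let $|\mathcal M_i|=\lceil2^{nR_i}\rceil$ with $R=R_1\wedge R_2>0$, and let $\varepsilon=2^{-nF}$ with $0<F\le\infty$. If $R_1+R_2>(H+F/\rho)\wedge\log|\mathcal X|$, then in both versions*
$$
\lim_{n\to\infty}\tfrac1n\log\mathscr E=E_0(R)\vee\bigl(\rho H\wedge(\rho R-F)\bigr).
$$

As $F\downarrow0$ this becomes the exponent $\rho(R\wedge H)$ of [1]. Exact recovery, $F=\infty$, gives only $E_0(R)$. This is strictly smaller when $H(P)<R\le H$, because $E_0(R)=\rho R$ would require $Q=P$ and $H(P)\ge R$.

## IV. From Bob's Lists to Eve's Guesses

The following attack uses Bob's lists and the prior order of the passwords. It needs no other knowledge of the encoder.

**Theorem 6.** *For every encoder and every integer $k\ge1$,*
$$
\mathscr A_{\rm E}\lesssim V+W_k+(s/k)^{\rho/2}\bigl(\mathscr A^{(\rm l)}_{\rm B}-1\bigr).\tag{8}
$$

The proof uses a form of the familiar fact that a graph with $N$ edges has arboricity $O(\sqrt N)$; see [7].

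**Fact 1.** *Given $N$ cells, one can assign each of them to its row or to its column so that no row or column receives more than $\sqrt N$.*

*Proof.* A row that contains at most $\sqrt N$ of the cells receives those cells. There are at most $\sqrt N$ other rows, and we assign their cells to the columns. ∎

*Proof of Theorem 6.* Fix $y$. For $l\ge1$, let $\mathcal C_l$ be the set of cells of positive probability whose list size lies in $[2^l,2^{l+1})$. Put
$$
c_l=|\mathcal C_l|^{1/2},\qquad d_l=\sum_{i=1}^l2^{i-l}c_i .
$$
The sets $\mathcal C_l$ are disjoint, so $\sum_lc_l^2\le s$. By Cauchy–Schwarz, $d_l^2\le2\sum_{i\le l}2^{i-l}c_i^2$. Hence
$$
\sum_ld_l^2\le4s.\tag{9}
$$

Apply Fact 1 to each $\mathcal C_l$ separately. On seeing a row or a column, Eve draws her guesses in turn from three sequences, skipping repetitions:

1. all passwords, in order of rank;
2. the lists of the cells assigned to that row or column, in increasing order of $l$;
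3. if she sees a row, the lists of size one in that row.

Let $L$ be the size of Bob's list. If $L=1$, then $\Gamma\le3(G\wedge m)$, because a row has $m$ cells. These outcomes contribute at most $3^\rho V$ to $\mathbb E[\Gamma^\rho]$.

Suppose instead that the hints form a cell of $\mathcal C_l$. The row or column that received this cell has $X$ among the first $\sum_{i\le l}2^{i+1}c_i$ entries of its second sequence. If $2^j\le G<2^{j+1}$, it follows that
$$
\Gamma\le6\,(2^j\wedge2^ld_l).\tag{10}
$$
Put $\tau=\sqrt{s/k}$. Call the pair $(j,l)$ *critical* if $d_l>\tau$ and $2^{j-l}>\tau$.

If $(j,l)$ is not critical, then (10) gives $\Gamma\le6\tau2^l\le6\tau L$. For $L\ge2$ we have $L^\rho\le(L^\rho-1)/(1-2^{-\rho})$. These outcomes therefore contribute at most a constant times the last term of (8).

For the critical pairs, define
$$
\beta_j=\max_{l:\ (j,l)\text{ critical}}\bigl(1\wedge2^{l-j}d_l\bigr)^\rho\in[0,1],
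$$
with $\beta_j=0$ if there is no such $l$. By (3) and (10), the critical outcomes with $Y=y$ contribute at most $6^\rho\sum_j\beta_jw_j(y)$.

Fix $l$ with $d_l>\tau$. At most $1+\log(d_l/\tau)$ indices $j$ satisfy $\tau<2^{j-l}\le d_l$. Over the indices with $2^{j-l}>d_l$, the terms $(2^{l-j}d_l)^\rho$ sum to at most $(1-2^{-\rho})^{-1}$. Thus, by (9),
$$
\sum_j\beta_j\lesssim\sum_{l:\,d_l>\tau}\Bigl(1+\log\frac{d_l}\tau\Bigr)\lesssim\sum_l\frac{d_l^2}{\tau^2}\le4k.
$$
Let $S$ be the sum of the $k$ largest $w_j(y)$. Every other $w_j(y)$ is at most $S/k$, so
$$
\sum_j\beta_jw_j(y)\le S+\frac Sk\sum_j\beta_j\lesssim S.
$$
Summing over $y$ gives the term $W_k$ in (8). ∎

## V. Proof of Theorems 1 and 2

We abbreviate
$$
b_k=\varepsilon\bigl(m\wedge\sqrt{s/k}\,\bigr)^\rho,\qquad\gamma=(2/3)^\rho .
$$
The sequence $b_k$ is nonincreasing, and $b_1=\varepsilon m^\rho$. We call $\mathscr A_{\rm B}-1$ Bob's *excess*, and we bound it using
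$$
\lceil\xi\rceil^\rho-1\le(2\xi)^\rho,\qquad\xi>0.\tag{11}
$$
The direct part needs two lemmas.

**Lemma 1.** *Let $A\subseteq\{Y=y\}$ be an event conditional on which each hint, taken alone, is independent of $X$. Let $\mu(1)\ge\mu(2)\ge\cdots$ be the numbers $\mathbb P[X=x,A]$. Then, for all $G_1$ and $G_2$,*
$$
\mathbb E[\Gamma^\rho\mathbf 1_A]\ge2^{-\rho}\sum_r\mu(r)r^\rho .
$$

*Proof.* Fix an integer $g\ge1$. By independence and the union bound,
$$
\mathbb P[\Gamma\le g\mid X=x,A]\le\sum_{i=1}^2\mathbb P[G_i(x|y,M_i)\le g\mid A].
$$
The left sides lie in $[0,1]$, and their sum over $x$ is at most $2g$. Hence $\mathbb P[\Gamma\le g,A]\le\sum_{r\le2g}\mu(r)$. Conditional on $A$, the variable $\Gamma$ therefore stochastically dominates $\lceil r/2\rceil$, where $r$ is drawn in proportion to $\mu$. ∎

**Lemma 2.** *If a version has two spare bits, then*
$$
\mathbb E\bigl[\lceil G/t\rceil^\rho\bigr]\le1+\varepsilon,\tag{12}
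$$
*and some deterministic description with at most $2t$ values has excess at most $\gamma\varepsilon$ in that version. In the list version its lists can be taken to be intervals of ranks.*

*Proof.* By [1, Lemma 1], every description with $t$ values leaves a guessing moment of at least $\mathbb E[\lceil G/t\rceil^\rho]$. This gives (12). Next, $\lceil L/2\rceil\le2L/3$ for integers $L\ge2$, so
$$
\lceil L/2\rceil^\rho-1\le\gamma(L^\rho-1)\quad\text{for all integers }L\ge1.\tag{13}
$$
In the guessing version, describe $X$ by $G\bmod2t$. Bob needs $\lceil\lceil G/t\rceil/2\rceil$ guesses, and (12) and (13) apply.

In the list version, start from the description with $t$ values and fix $y$. Map each password of positive probability to a shortest list that contains it. This gives a partition and does not increase the ambiguity. Keep the sizes of the parts, but refill them in order of rank, smallest part first. By the rearrangement inequality, this does not increase the ambiguity either. Finally, halve every interval and use (13). ∎

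### A. Direct Part

Call the description of Lemma 2 the *base code*. It fits into $\lceil|\mathcal M_1|/2\rceil$ rows. The other $a=\lfloor|\mathcal M_1|/2\rfloor$ rows form the *reserve*. Since $s\ge4$, we have $|\mathcal M_1|\ge2$, and hence
$$
a\ge m/3,\qquad am\ge s/3,\qquad t\le3am/4.\tag{14}
$$

In each encoder below, Alice either diverts the password to the reserve or uses the base code. The layout may depend on $y$. Diverting does not enlarge the lists of the base cells, and a guessing Bob can keep his order on those cells. The base cells thus contribute at most $\gamma\varepsilon$ to the excess.

To *pad* a rank $r$ in a $c\times c$ block, Alice labels its rows and columns by $\mathbb Z_c$ and stores $(r+U,U)$, where $U$ is uniform on $\mathbb Z_c$ and independent of everything else. Each hint is then independent of $r$, and Bob learns $r\bmod c$.

It suffices to attain each term of (4) and (5) with a separate encoder.

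**Step 1: the second term of (4).** Let $c=a\wedge m\ge m/3$. With probability $f$, independently of $(X,Y)$, Alice pads $G$ in a $c\times c$ block of the reserve. Bob then needs $\lceil G/c\rceil$ guesses, so by (11) the reserve adds at most $f(2/c)^\rho W$ to his excess. His constraint is met with
$$
f=1\wedge\frac{(1-\gamma)\varepsilon(c/2)^\rho}{W}.
$$
Lemma 1 gives $\mathscr A_{\rm E}\ge2^{-\rho}fW\gtrsim W\wedge\varepsilon m^\rho$.

**Step 2: the second term of (5).** Suppose first that $k\le am$. Put
$$
\xi=a\wedge m\wedge\sqrt{am/k},\qquad c=1\vee\lfloor\xi/2\rfloor .
$$
By (14), $c\ge\xi/4\ge(m\wedge\sqrt{s/k})/12$. The reserve contains $k$ disjoint $c\times c$ blocks. This is clear if $c=1$. Otherwise it follows from $\lfloor a/c\rfloor\lfloor m/c\rfloor\ge am/(4c^2)\ge k$.

For each $y$, select $k$ indices $j$ with the largest $w_j(y)$, discard those with $w_j(y)=0$, and give each remaining index its own block. If $j$ is selected and the rank $r$ lies in $\mathcal O_j$, Alice pads $r$ in the block of $j$ with probability $f\,p_y(2^j)/p_y(r)$.

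Let $A_{y,j}$ be the event that $Y=y$ and she uses this block. On this event every rank in $\mathcal O_j$ has mass $fp_y(2^j)$, and Bob's list has at most $\lceil2^j/c\rceil$ elements. By (11), the reserve adds at most $f(2/c)^\rho W_k$ to his excess. We may therefore take
$$
f=1\wedge\frac{(1-\gamma)\varepsilon(c/2)^\rho}{W_k}.
$$
By Lemma 1, the event $A_{y,j}$ contributes at least
$$
2^{-\rho}fp_y(2^j)\sum_{r=1}^{|\mathcal O_j|}r^\rho\gtrsim f\,w_j(y)
$$
to Eve's ambiguity. These events are disjoint, so $\mathscr A_{\rm E}\gtrsim fW_k\gtrsim W_k\wedge b_k$.

Now let $k>am$. If $W_k\le3W_{am}$, then the encoder for the index $am$ suffices, because $b_k\le b_{am}$.

Otherwise, use the base code alone. For each $y$ it has at most $2t\le2am$ intervals. Among the sets $\mathcal O_j$ with $w_j(y)>0$, all but at most $2am$ therefore lie inside one interval. On such a set both hints are constant, and Lemma 1 gives a contribution $\gtrsim w_j(y)$. Thus
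$$
\mathscr A_{\rm E}\gtrsim W_J-W_{2am}\ge W_k-2W_{am}\ge W_k/3 .
$$

**Step 3: the term $V$.** By (12), $\mathbb P[G>t]\lesssim\varepsilon$. Summing the first bound of (3) over $y$ and over the $j$ with $2^{j+1}>t$ also gives $\mathbb P[G>t]\lesssim t^{-\rho}W_1$. Since $t\ge s/8\ge m/8$,
$$
m^\rho\,\mathbb P[G>t]\lesssim W_1\wedge\varepsilon m^\rho .
$$
The right side has been attained in Step 1 or, with $k=1$, in Step 2. It remains to treat the ranks up to $t$.

Fix $y$, and set
$$
h=\sum_{r\le m}p_y(r)r^\rho,\qquad\pi=\sum_{m<r\le t}p_y(r).
$$
These ranks contribute at most $h+m^\rho\pi$ to $V$. We attain this order with at most one password in each reserve cell, so the reserve adds nothing to Bob's excess in either version.

*Case $\pi\le mp_y(m)$.* Here $m^\rho\pi\le(1+\rho)h$. Alice always pads the ranks $r\le c=a\wedge m$ in one $c\times c$ block. Lemma 1 gives a contribution of at least $2^{-\rho}\sum_{r\le c}p_y(r)r^\rho$. This is $\gtrsim h$, because $\lceil m/3\rceil\le c$ and
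$$
p_y(r)r^\rho\le3^\rho\,p_y(\lceil r/3\rceil)\,\lceil r/3\rceil^\rho .
$$

*Case $\pi>mp_y(m)$.* Put $\lambda=\pi/(am)$ and $n_r=\lfloor p_y(r)/\lambda\rfloor$ for $m<r\le t$. Then $n_r<a$, and by (14),
$$
am/4\le am-t\le\sum_rn_r\le am .
$$
Number the reserve cells so that cell $ia+v$, where $0\le i<m$ and $0\le v<a$, lies in row $v$ and column $(i+v)\bmod m$. Give the ranks disjoint runs of $n_r$ consecutive cells. Alice sends rank $r$ to each cell of its run with probability $\lambda/p_y(r)$. Every occupied cell then has mass $\lambda$.

A run meets each row at most once. It involves at most two values of $i$, so it meets each column at most $2\lceil a/m\rceil\le6a/m$ times. With at most $g$ guesses for each row and each column, Eve therefore succeeds in at most
$$
ag+mg\cdot6a/m=7ag
$$
occupied cells. Take $g=m/56$. At least $am/8$ occupied cells remain. Their total mass is at least $\pi/8$, and on them $\Gamma>m/56$. The contribution is thus $\gtrsim m^\rho\pi$. If $h>m^\rho\pi$, Alice uses the pad of the first case instead, which always contributes $\gtrsim h$.

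Summing over $y$ completes the direct part.

### B. Converse

Let $B$ be Bob's optimal number of guesses. Given $(Y,M_1)$, Eve alternates between two sequences. One is the order of rank. The other consists of Bob's first guesses for all $m$ values of $M_2$, then his second guesses, and so on. She needs at most $2(G\wedge mB)$ guesses, and
$$
(G\wedge mB)^\rho\le(G\wedge m)^\rho+m^\rho(B^\rho-1).
$$
In both versions $\mathbb E[B^\rho]\le1+\varepsilon$, so
$$
\mathscr A_{\rm E}\le2^\rho(V+\varepsilon m^\rho).\tag{15}
$$
Together with $\mathscr A_{\rm E}\le W$, this proves the upper bound of Theorem 1.

For Theorem 2, let $\Lambda=\max_k(W_k\wedge b_k)$. If $b_1\le W_1$, then $\varepsilon m^\rho\le\Lambda$, and (15) suffices. Otherwise, let $k\ge2$ be the least index with $b_k\le W_k$. It exists because $b_k\to0$ and $W_1>0$. By minimality, $W_{k-1}\le\Lambda$. Now (8) and (15) give
$$
\mathscr A_{\rm E}\lesssim V+W_k+b_k\le V+2W_k\le V+4W_{k-1}\le V+4\Lambda .\qquad∎
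$$

## VI. Proof of the Corollaries

We first give a test for spare bits, in the spirit of [1, Theorem 5]. Suppose that $v=\lfloor t/J\rfloor\ge1$. Split each of the $J$ rank intervals $[2^j,2^{j+1})$ evenly into at most $v$ lists. By (3) and (11), the excess is at most $(2/v)^\rho W_J$. Both versions therefore have two spare bits whenever
$$
(2/v)^\rho\,W_J\le\varepsilon.\tag{16}
$$

*Proof of Corollary 3.* For $k\le J$ we have $W_k\gtrsim(k/J)W$. Since $s=\kappa m^2$,
$$
W_k\wedge b_k\gtrsim(W\wedge\varepsilon m^\rho)\Bigl(\frac kJ\wedge\Bigl(\frac\kappa k\Bigr)^{\rho/2}\Bigr).
$$
Take $k=J$ if $\kappa\ge J$, and $k=\lceil J^{2/(2+\rho)}\kappa^{\rho/(2+\rho)}\rceil$ otherwise. Theorems 1 and 2 then give (6).

For the example, let
$$
P_X(x)\propto(x\vee n_0)^{-1-\rho}\quad(1\le x<2^J),\qquad n_0=J^2,\qquad m=\lceil n_0J^{1/\rho}\rceil .
$$
For large $J$ we have $P_X(x)\asymp n_0^\rho(x\vee n_0)^{-1-\rho}$. Hence $w_j\lesssim n_0^\rho$ for all $j$, and $w_j\asymp n_0^\rho$ for $\log n_0\le j<J$. As $n_0^\rho\asymp m^\rho/J$, we obtain
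$$
W_k\asymp m^\rho\,\frac{k\wedge J}J,\qquad
V\lesssim n_0^\rho\Bigl(1+\log\frac m{n_0}\Bigr)\lesssim m^\rho\,\frac{\log J}J .
$$
Also $v\gtrsim m^2/J\ge mJ$. The left side of (16) is thus $O(J^{-\rho})$, and there are two spare bits for large $J$.

Theorem 1 gives $\mathscr E^{(\rm g)}\asymp m^\rho$, and (6) gives the lower bound on $\mathscr E^{(\rm l)}$ in (7). The upper bound follows from Theorem 2, because for every $k$
$$
\frac kJ\wedge\Bigl(\frac\kappa k\Bigr)^{\rho/2}
\le\Bigl(\frac kJ\Bigr)^{\frac\rho{2+\rho}}\Bigl(\frac\kappa k\Bigr)^{\frac\rho2\cdot\frac2{2+\rho}}
=\Bigl(\frac\kappa J\Bigr)^{\frac\rho{2+\rho}}.\qquad∎
$$

*Proof of Corollary 4.* Constants may now also depend on $P$ and $\varepsilon$. We first show that
$$
W\asymp2^{n\rho H}n^{-\rho/2},\qquad W_k\asymp W\,(1\wedge k/\sqrt n).\tag{17}
$$
The argument is a standard combination of tilting and anticoncentration; compare [8, Lemma 47].

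Let $Q\propto P^{\tilde\rho}$, so that $P^n=2^{n\rho H}(Q^n)^{1+\rho}$. Let $q(r)$ be the $r$-th largest value of $Q^n$, and put $u_j=2^jq(2^j)$. Then $w_j=2^{n\rho H}u_j^{1+\rho}$. Since $u_j\le2Q^n(\mathcal O_j)$, we have $\sum_ju_j\le2$.

Under $Q^n$, the variable $-\log Q^n(X^n)$ is a sum of $n$ bounded, nonconstant IID terms. By the Berry–Esseen theorem, it falls in any unit interval with probability $O(n^{-1/2})$. For $\lambda>0$, the number of sequences whose $Q^n$-probability lies in $[2^i\lambda,2^{i+1}\lambda)$ is therefore $O(n^{-1/2})/(2^i\lambda)$. Summing over $i\ge0$ with $\lambda=q(2^j)$ gives $u_j=O(n^{-1/2})$, uniformly in $j$. Together with $\sum_ju_j\le2$, this yields
$$
W_k\lesssim2^{n\rho H}n^{-(1+\rho)/2}(k\wedge\sqrt n).\tag{18}
$$

By Chebyshev's inequality, for a suitable $C$ the sequences with $|\log Q^n(x^n)+nH(Q)|\le C\sqrt n$ have $Q^n$-mass at least $3/4$. Their ranks are at most $2^{nH(Q)+C\sqrt n}$. Those among them of rank at most $2^{nH(Q)-C\sqrt n-2}$ have mass at most $1/4$. So $O(\sqrt n)$ of the rank intervals $[2^j,2^{j+1})$ carry mass at least $1/2$.

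The mass of the $j$-th interval is at most $u_j=O(n^{-1/2})$. It follows that $\Omega(\sqrt n)$ indices have $u_j=\Omega(n^{-1/2})$. This gives the reverse of (18), and (17) follows from $W\asymp W_J$.

Suppose that $m_n$ satisfies either condition of the corollary. Since $H>0$ and $s=m_n^2$, the test (16) holds for large $n$. The first condition gives $m_n^\rho=\Omega(W)$, and Theorem 1 applies. The second gives $W_k\wedge b_k=\Omega(W)$ for $k=\lceil\sqrt n\rceil$, and Theorem 2 applies.

For necessity we need only consider those $n$ with $m_n\le2^{nH}$. Let $H'=H_{1/(1+\rho/2)}(P)$. Since $P$ is nonuniform on its support, $H'<H$. By (2), applied with $\rho/2$,
$$
V\le m_n^{\rho/2}\,\mathbb E[G^{\rho/2}]\le2^{n\rho(H+H')/2}=o(W).
$$
Thus $\mathscr E^{(\rm g)}=\Omega(W)$ forces $m_n^\rho=\Omega(W)$, which is the first condition. Likewise, $\mathscr E^{(\rm l)}=\Omega(W)$ forces both $W_k=\Omega(W)$ and $m_n^\rho k^{-\rho/2}=\Omega(W)$ for some $k$. By (17), $k=\Omega(\sqrt n)$, and so $m_n=\Omega(2^{nH}n^{-1/4})$. ∎

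*Proof of Corollary 5.* Both versions have two spare bits for large $n$. If $R_1+R_2>\log|\mathcal X|$, this is because a lossless description fits. Otherwise it follows from (2) and (16). By (6), the two versions have the same exponent, which we read off from (4).

By (2), $W$ has exponent $\rho H$. It remains to show that $V$ has exponent $E_0(R)$. Guessing type classes in order of increasing entropy finds a sequence of type $Q$ within $(n+1)^{|\mathcal X|}2^{nH(Q)}$ guesses. The order of rank does at least as well in expectation for every nondecreasing cost. In the other direction, at least half of each type class has rank at least half the size of that class. The usual estimates for the size and probability of a type class now give the claim. ∎

## VII. Discussion

Corollary 3 shows how far the conversion from guesses to lists in [1] can be improved. Suppose that Bob's constraint can be met in the guessing version. By [1, Corollary 7], an additional description with $J$ values meets the same constraint in the list version. After enlarging $\mathcal M_1$ by a factor of $4J$, we thus have two spare bits and $\kappa\ge J$. The right side of (4) is unchanged, and by (6) the list version attains it up to a constant. The polylogarithmic loss of secrecy in the conversion can therefore be removed.

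The logarithmic enlargement cannot be removed along with it. In (7), equal hints give order $m^\rho$ in the guessing version. To reach this order in the list version by enlarging one hint, Alice needs $\kappa=\Omega(\log|\mathcal X|)$, whatever fixed ambiguity Bob is allowed. For the same source and equal hints, the converse (1) has the right order for guessing and is too large by a factor of order $J^{\rho/(2+\rho)}$ for lists.

Some spare storage is necessary for the direct parts. Take $\varepsilon=0$ and $|\mathcal X|=s=m^2$. Let $m$ equiprobable passwords carry mass $1-m^{-2\rho}/2$, and spread the rest evenly over the other passwords. Exact recovery forces every password to occupy exactly one cell. By Fact 1, Eve can find each likely password within $\sqrt m$ guesses. Hence $\mathscr A_{\rm E}\le m^{\rho/2}+1$, although $V\asymp m^\rho$. We do not determine the general trade-off when the storage is nearly full.

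## VIII. Extensions

The model of [2, Section 7] has $\delta$ hints, each with $q$ values, where $q$ is a power of two. Fix $1\le\eta<\nu\le\delta$. Inside the expectations, Bob's number of guesses or list size is maximized over all sets of $\nu$ hints, and Eve's number of guesses is minimized over all sets of $\eta$ hints. Put
$$
s=q^\nu,\qquad\theta=1-\eta/\nu,\qquad m=s^\theta,\qquad t=\bigl\lfloor s/(8\delta^2)^\delta\bigr\rfloor .
$$

**Theorem 7.** *In either version of this model, suppose that $t\ge1$ and that a single description with $t$ values meets Bob's constraint. Then, respectively,*
$$
\mathscr E^{(\rm g)}\asymp V+(W\wedge\varepsilon m^\rho),\qquad
\mathscr E^{(\rm l)}\asymp V+\max_{k\ge1}\bigl\{W_k\wedge\varepsilon(s/k)^{\rho\theta}\bigr\},
$$
*with constants that depend only on $\rho$ and $\delta$. The upper bounds hold without the assumption.*

*Proof.* We give the changes to Sections IV and V, starting with the direct part.

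One bit of each hint indicates base code or reserve. This leaves $u=q/2\ge4\delta^2$ values. Alice stores the evaluations, at $\delta$ distinct points, of a polynomial of degree less than $\nu$ over $\mathbb F_u$. Any $\nu$ hints determine the polynomial. There are $u^\nu\ge2t$ polynomials, so the base code fits.

The polynomials of degree less than $\eta$ form a subspace with $c=u^{\nu-\eta}\asymp m$ cosets. Each coset maps bijectively onto the values of any $\eta$ hints. To pad a rank $r$, Alice picks a uniform element of coset number $r\bmod c$, as in a ramp scheme [9]. Lemma 1 holds with $\binom\delta\eta$ in place of $2$, and Step 1 is unchanged.

For Step 2, let $\delta'$ be the least power of two that is at least $\delta$, and put $k_0=(u/\delta')^\nu\ge t$. For $k\le k_0$, let $u_1$ be the least power of two with $u_1\ge\delta$ and $u_1^\nu\ge k$. Then $u_2=u/u_1\ge\delta'$. Split each hint into two symbols. A polynomial over $\mathbb F_{u_1}$ names the selected index, and one over $\mathbb F_{u_2}$ pads the rank, with $c=u_2^{\nu-\eta}\gtrsim(s/k)^\theta$. For $k>k_0$, argue as before with $k_0$ in place of $am$.

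In Step 3, replace $am$ by $u^\nu$ and number the polynomials coset by coset. At least $u^\nu/2$ of them are occupied. Each run has length less than $u^\nu/m\le u^\eta$, so it meets at most two cosets. Hence $g$ guesses per observation succeed on at most $2\binom\delta\eta u^\eta g$ polynomials. This is at most $u^\nu/4$ for a suitable $g\asymp m$.

For the converse, Eve uses only the first $\nu$ hints. Cells are now their joint values. Rows and columns become *fibers*, which are obtained by fixing $\eta$ of the $\nu$ coordinates. The fibers of the first $\eta$ coordinates play the role of rows. They have $m$ cells each, so (15) holds.

The iterated Loomis–Whitney inequality [10] shows that a set of $N\ge1$ cells has a projection onto some $\eta$ coordinates with at least $N^{\eta/\nu}$ points. Some fiber therefore contains between $1$ and $N^\theta$ of the cells. Assign these cells to that fiber, delete them, and repeat. No fiber is used twice, so Fact 1 holds with $N^\theta$ in place of $\sqrt N$.

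In the proof of Theorem 6, take $c_l=|\mathcal C_l|^\theta$ and $\tau=(s/k)^\theta$. Minkowski's inequality replaces (9) by $\sum_ld_l^{1/\theta}\le2^{1/\theta}s$. Consequently $\sum_j\beta_j\lesssim\sum_l(d_l/\tau)^{1/\theta}\lesssim k$, and the rest of the converse is unchanged. ∎

Under the assumption of Theorem 7 for lists, the choice $k=\lceil J^{1/(1+\rho\theta)}\rceil$ bounds the price of lists in this model by $O\bigl(J^{\rho\theta/(1+\rho\theta)}\bigr)$.
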